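# THE EXACT RATE OF GAUSSIAN APPROXIMATION FOR MULTIVARIATE SEQUENTIAL EMPIRICAL PROCESSES, WITH AN APPLICATION TO DELTA-SEQUENCE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

SUMMARY. For independent observations with a density bounded away from zero and infinity on $[0,1]^p$, $p\ge2$, the best possible uniform error in approximating the unnormalized sequential empirical process by a Kiefer process is shown to be of order $(\log n)^p$. For uniform samples in dimension $d\ge3$, the best possible error in approximating the empirical process by a Brownian bridge is of order $n^{-1/2}(\log n)^{d-1}$. This proves a conjecture of Castelle (2009) for $d=3$ and disproves it for $d\ge4$. As an application, sequential density estimators based on delta-sequences of bounded variation are coupled with their Gaussian processes.

## 1. Introduction

Density estimators which can be updated one observation at a time were studied by Yamato (1972) and, for general delta-sequences, by Prakasa Rao (1979). The latter paper examines the Gaussian process having the covariance of the estimator, but does not say how close the two can be brought. Each observation is smoothed differently, so an answer requires approximating the empirical process for all sample sizes together.

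For real observations, Komlós, Major and Tusnády (1975) did this with a Kiefer process and error $O(\log^2n)$. Tusnády (1977) and Castelle and Laurent-Bonvalot (1998) treated the companion problem of a bivariate sample of fixed size. Castelle (2009) lowered the exponent to $3/2$ in both problems. She conjectured that $n^{-1/2}(\log n)^{(d+1)/2}$ is the exact order for the $d$-variate uniform empirical process.

In higher dimensions the published bounds known to us are far apart. Massart (1989) and Rio (1994) give $n^{-1/(2d)}$ for a fixed sample, and Dedecker, Merlevède and Rio (2014) give $n^{1/3}$ for the unnormalized sequential process, in each case up to logarithms. Beck (1985) proved the lower bound $n^{-1/2}(\log n)^{(d-1)/2}$. See Cattaneo and Yu (2024) and Cattaneo, Masini and Underwood (2026) for recent accounts.

We determine the exact order for the sequential process in every dimension $p\ge2$, for densities bounded away from zero and infinity on the cube, and for a uniform sample of fixed size in every dimension $d\ge3$. The cases $p=1$ and $d=2$ are not treated.

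The construction spreads each Haar coefficient of an observation backwards in time by the rectangular delta-family $\tau^{-1}\chi_{[0,\tau]}$, with a width depending on the coefficient. The observations are then replaced in their order of arrival, and the Gaussian noise already produced absorbs each replacement. Several ingredients have precedents. Zhai (2018) uses accumulated Gaussian summands for smoothing. Otto and Villani (2000) and Bonis (2020) bound transport distances by velocity fields. Zhilova (2020), among others, matches moments with a law having a Gaussian component. Nikolov (2017) saves a logarithm in discrepancy theory by treating one coordinate as time. Our lower bound combines a counting argument with the small ball estimate for the Brownian sheet, due to Talagrand (1994) in the plane and to Wengiel (2026) in higher dimensions.

Section 2 gives the definitions and results. The coupling is built for a Poisson sample in Section 3 and transferred to ordinary samples in Section 4. Section 5 contains the lower bounds and an example.

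## 2. Sequential estimation

Let $p\ge2$. Let $X_1,X_2,\dots$ be independent, with distribution function $F$ and a density $f$ on $[0,1]^p$ such that
$$1/M\le f\le M.\tag{2.1}$$
No smoothness is assumed. Inequalities and minima of vectors are taken coordinatewise. Put
$$S(k,x)=\sum_{i\le k}\big(1\{X_i\le x\}-F(x)\big).$$
A *Kiefer process* is a continuous centred Gaussian process $K(t,x)$ with covariance
$$(t\wedge t')\,[F(x\wedge x')-F(x)F(x')].$$
A process distributed as $K(1,\cdot)$ is an *$F$-bridge*. For a coupling of $(X_i)$ and $K$, write
$$\varepsilon_n=\max_{k\le n}\sup_x|S(k,x)-K(k,x)|.$$

Throughout, $n$ is large and $L=\lceil\log_2n\rceil$. Positive constants $c,C$ depend only on $p$, $M$ and other fixed parameters. "With high probability" means with probability at least $1-Cn^{-2}$.

**Theorem 2.1 :** *Assume* (2.1) *and $p\ge2$. For each $n$ there is a coupling such that $\varepsilon_n\le C(\log n)^p$ with high probability. There is also a single coupling such that*
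$$\limsup_{n\to\infty}\ \varepsilon_n/(\log n)^p\le C\quad\text{a.s.}$$

**Theorem 2.2 :** *Assume* (2.1), *$p\ge2$ and $0<\kappa<1/p$. Under every coupling, with high probability,*
$$\max_{k\le n}\ \sup_{x\in[0,n^{-\kappa}]^p}|S(k,x)-K(k,x)|\ge c(\log n)^p .$$
*In particular, every coupling satisfies $\liminf\varepsilon_n/(\log n)^p\ge c$ a.s.*

**Theorem 2.3 :** *Let $d\ge3$. Let $\alpha_n=\sqrt n\,(G_n-G)$, where $G$ is the uniform distribution function on $[0,1]^d$ and $G_n$ is the empirical distribution function of a sample of size $n$ from $G$. Let $B$ be a $G$-bridge. For a suitable coupling,*
$$\|\alpha_n-B\|_\infty\le Cn^{-1/2}(\log n)^{d-1}$$
*with high probability. For every coupling, $\|\alpha_n-B\|_\infty\ge cn^{-1/2}(\log n)^{d-1}$ with high probability.*

Now let $w_i>0$, $\gamma_n=\sum_{i\le n}w_i$, and
$$f_n(x)=\frac1{\gamma_n}\sum_{i\le n}w_i\,\delta_i(x-X_i).\tag{2.2}$$
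Yamato's estimator has $w_i=1$. The multivariate form of Prakasa Rao's estimator has $w_i=h_i^p$, where $h_i$ is the window width.

Suppose that each $\delta_i$ has bounded variation, in the sense that $\delta_i(z)=\mu_i\{u:u\le z\}$ for a finite signed measure $\mu_i$. Define
$$g_n(x)=\frac1{\gamma_n}\sum_{i\le n}w_i\int[K(i,x-u)-K(i-1,x-u)]\,\mu_i(du).\tag{2.3}$$
Replacing $K$ by $S$ in (2.3) gives $f_n-Ef_n$. Hence $g_n(x)$ is the centred Gaussian process with the covariance of $f_n(x)$, jointly in $n$ and $x$. Its multiple $\gamma_n^{1/2}g_n$ corresponds to the process $\rho_n$ of Prakasa Rao (1979). Using the total variation norm, let
$$\Omega_n=\|w_1\mu_1\|+\sum_{i<n}\|w_{i+1}\mu_{i+1}-w_i\mu_i\|.$$

**Theorem 2.4 :** *Under these assumptions, the single coupling of Theorem* 2.1 *satisfies*
$$\max_{k\le n}\sup_x\gamma_k|f_k(x)-Ef_k(x)-g_k(x)|=O\big(\Omega_n(\log n)^p\big)\quad\text{a.s.}$$

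*Proof :* Summation by parts in $i$ bounds the left side by $2\Omega_n\varepsilon_n$. ∎

## 3. Gaussian process related to a Poisson sample

Let $\Pi(t,x)$ count the points in $[0,t]\times[0,x]$ of a Poisson process with intensity $f(x)\,dt\,dx$. Let $W(t,x)$ be the continuous centred Gaussian process with covariance $(t\wedge t')F(x\wedge x')$.

**Theorem 3.1 :** *There is a coupling such that, with high probability,*
$$\sup_{t\le n,\,x}|\Pi(t,x)-tF(x)-W(t,x)|\le CL^p.$$

We work on the grid $\mathcal G$ of pairs $(s,y)$ with $s\in\{0,\dots,n\}$ and $y\in2^{-L}\{0,\dots,2^L-1\}^p$. For a real random variable $U$, define
$$\|U\|_*=\sup\{E(|U|\omega):\ 0\le\omega\le2^{(p+3)L},\ E\omega\le1\}.$$
This is a norm. It depends only on the law of $U$, and conditional expectation does not increase it. Writing $\|U\|_q=(E|U|^q)^{1/q}$, we have for every $z\ge0$
$$\|U\|_*\le C\|U\|_L,\qquad \|U\|_*\le z+2^{(p+3)L}\|U\|_2\,P(|U|>z)^{1/2}.\tag{3.1}$$
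Taking $\omega$ proportional to an indicator gives
$$P(|U|>\|U\|_*)\le2^{-(p+3)L}.\tag{3.2}$$

**Lemma 3.2 :** *Let $(Y_\theta,U_\theta)$, $0\le\theta\le T$, be a measurable family of pairs of random vectors in $R^{\mathcal G}$, with $\sup_\theta E|U_\theta|^2<\infty$. Suppose that for all $\Phi\in C_c^\infty$ and all $\theta$,*
$$E\Phi(Y_\theta)-E\Phi(Y_0)=\int_0^\theta E\langle\nabla\Phi(Y_{\theta'}),U_{\theta'}\rangle\,d\theta'.$$
*Then $Y_0$ and $Y_T$ have a coupling under which, for every $(s,y)\in\mathcal G$,*
$$\|Y_T(s,y)-Y_0(s,y)\|_*\le\int_0^T\|U_\theta(s,y)\|_*\,d\theta.$$

*Proof :* The laws of $Y_\theta$ solve the continuity equation with the square integrable field $u_\theta(z)=E(U_\theta\mid Y_\theta=z)$. By the superposition principle (Ambrosio, Gigli and Savaré, 2008, Theorem 8.2.1), they are the marginals of a random absolutely continuous path with $\dot z_\theta=u_\theta(z_\theta)$. Apply Minkowski's inequality to each coordinate of $z_T-z_0$. ∎

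**Haar functions and windows.** On $[0,1)$, level $0$ consists of the constant $1$. Level $i\in\{1,\dots,L\}$ consists of the $\pm1$-valued Haar functions of the dyadic intervals of length $2^{1-i}$. Tensor products are denoted by $H_R$, and $R$ also denotes the support. The vector $j$ of levels is the *shape* of $R$.

Write $\bar e=e_1+\dots+e_p$ for any $e\in Z^p$. The supports of one shape partition the cube, and $2^{-\bar j}\le|R|\le2^{p-\bar j}$. For a grid point $y$, let $R_j$ be the box of shape $j$ containing $y$. Then
$$1_{[0,y)}=\sum_jc_jH_{R_j},\qquad|c_j|\le1 .$$
Let $u_l(x,x')$ be the largest level at which $x_l$ and $x_l'$ lie in a common support. Thus $x$ and $x'$ share a box of shape $j$ exactly when $j\le u(x,x')$.

Put $\beta=1/(200p^2)$ and $m_0=C_0L^{p-1}$, where $C_0\ge1$ will be fixed in Lemma 3.4. For $\lambda\ge1$ and $R$ of shape $j$, set
$$m_R=m_0\max(1,\lambda2^{-\beta\bar j}),\qquad\tau_R=m_R/|R|.$$
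For $t\in[0,n]$ and $x$ in the cube, define an element of $L_2(R\times[0,1]^p)$ by
$$J_{t,\lambda,x}=\sum_R\frac{H_R(x)}{m_R}\;1_{[t-\tau_R,t]}\otimes H_R .$$
This is a smoothed unit mass at $(t,x)$. Its integrals over the sets $[0,s]\times[0,y)$ form a vector $\Gamma_\lambda(t,x)\in R^{\mathcal G}$ with coordinates
$$\sum_jc_jH_{R_j}(x)\,\phi_j,\qquad\phi_j=\frac{|[t-\tau_{R_j},t]\cap[0,s]|}{\tau_{R_j}}.\tag{3.3}$$
It tends to zero as $\lambda\to\infty$.

Let $\ell(t)$ be the distance from $t$ to $\{0,s\}$. Direct differentiation gives, almost everywhere,
$$|\lambda\,\partial_\lambda\phi_j|\le\min(1,n/\tau_{R_j})\;1\{\lambda\ge2^{\beta\bar j}\}\;1\{\ell(t)\le\tau_{R_j}\}.\tag{3.4}$$

Fix $(s,y)\in\mathcal G$ in the next three lemmas. The first bounds the cost of smoothing. Let $q_{s,y}(t,x)$ be the indicator of $[0,s]\times[0,y)$ minus the $(s,y)$ coordinate of $\Gamma_1(t,x)$.

**Lemma 3.3 :** *If $\xi$ is a compensated Poisson noise or a Gaussian white noise on $[0,n]\times[0,1]^p$, with intensity at most $M$, then $\|\xi(q_{s,y})\|_*\le CL^p$.*

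*Proof :* Write $q=q_{s,y}$ and $u=u(x,y)$. By (3.3), shape $j$ contributes at most $1$ to $|q|$. It contributes only if $j\le u$ and $\ell(t)\le m_02^{\bar j}$. Put $r=\lfloor\bar u-\log_2(\ell(t)/m_0)\rfloor$. Then $q=0$ if $r<0$, and otherwise
$$|q|\le(\min(r,L)+1)^p.$$
The set of $(t,x)$ with a given value of $r$ has measure at most
$$Cm_02^{-r}\int2^{\bar u}\,dx\le Cm_0L^p2^{-r}.$$
With $\theta=\frac14(L+1)^{1-p}$ we have $\theta|q|\le(r+1)/4$. For either noise, therefore,
$$\log Ee^{\pm\theta\xi(q)}\le M\theta^2\int q^2e^{\theta|q|}\le C\theta^2m_0L^p\sum_{r\ge0}(r+1)^{2p}e^{r/4}2^{-r}\le CL.$$
Hence $\|\xi(q)\|_L\le CL/\theta$, and (3.1) applies. ∎

**The velocities.** Let $V$ be a standard white noise on $R\times[0,1]^p$ and let $a=1/(2\sqrt M)$. Put
$$Z=Z_{t,\lambda}(x)=V(J_{t,\lambda,x})/a=\sum_R\zeta_RH_R(x),\qquad v=EZ^2 .$$
For fixed $t$ and $\lambda$, the $\zeta_R$ are independent $N(0,1/(a^2m_R))$ variables, and $v$ does not depend on $x$. Define
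$$\mathcal E(z,v)=e^{z-v/2}-1-z-\tfrac12(z^2-v).$$
For a random function $\Lambda$ of $(t,\lambda,x)$, define
$$U_t[\Lambda]=-\int_1^\infty\!\!\int\partial_\lambda\Gamma_\lambda(t,x)\,\Lambda\,f(x)\,dx\,d\lambda .\tag{3.5}$$

**Lemma 3.4 :** *If $C_0$ is large enough, then for $b=1,2$,*
$$\int_0^n\big\|U_t[\mathcal E(bZ,b^2v)](s,y)\big\|_*\,dt\le CL^p .$$

*Proof :* Fix $t$, an integer $k\in[0,pL]$ and $\lambda\ge2^{\beta k}$. Put $m=m_0\lambda2^{-\beta k}\ge m_0$. Writing $\operatorname{av}_j$ for the Lebesgue average over $R_j$, let
$$\Xi=\sum_{\bar j=k}\big|\operatorname{av}_j\big(H_{R_j}f\,\mathcal E(bZ,b^2v)\big)\big|.$$
We shall prove that
$$\|\Xi\|_*\le C(L^{p-1}/m)^{3/2}.\tag{3.6}$$
This suffices. Indeed $|R_j|\le C2^{-k}$, and by (3.4) only a set of times of length at most $4m2^k$ contributes. Since $d\lambda/\lambda=dm/m$, the integral in the lemma is at most
$$C\sum_{k\le pL}\int_{m_0}^\infty(L^{p-1}/m)^{3/2}\,dm\le CL^p.$$
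In the proof of (3.6), constants do not depend on $C_0$.

*Step 1: variances.* For $\bar j=k$ and $e\in Z^p$, let $Z_e$ be the part of $bZ$ having shape $j+e$, considered on $R_j$. Indices $e$ for which $j+e$ is not a shape are skipped. The variance of $Z_e(x)$ is
$$\sigma_e^2=\frac{b^2}{a^2\max(m_0,m2^{-\beta\bar e})}.$$
Call $r(e)=\max(0,e_1,\dots,e_p)$ the *depth* of $e$. Put $v_r=\sum_{r(e)\le r}\sigma_e^2$. Summing geometric series gives
$$\sum_{r(e)\le r}\sigma_e\le C2^{\beta pr/2}m^{-1/2},\qquad v_r\le C2^{\beta pr}/m,\qquad v_r\le C(r+1)^p/m_0 .\tag{3.7}$$
For the last bound, put $e'=(r,\dots,r)-e\ge0$ and sum $\min(1,2^{\beta(pr-\bar e')})$.

Order the indices $e$ by increasing depth, breaking ties in a fixed way. Let $T_e$ be the sum of the terms preceding $Z_e$. All these functions are constant on cubes of side $2^{-L}$. A union bound shows that, outside an event of probability $C2^{-(2p+8)L}$, we have for all $j,e,x$
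$$|T_e(x)|,\ |Z_e(x)|\le C\sqrt{Lv_{r(e)}} .\tag{3.8}$$
For $r\le L$, (3.7) gives $Lv_r\le C(r+1)^2/C_0$; here $p\ge2$ is used. Fix $C_0$ so large that the right side of (3.8) is at most $\beta(r(e)+1)$, and that $v_L\le L$.

*Step 2: telescoping.* Write $\mathcal E(bZ,b^2v)=\sum_eD_e$, where $D_e$ is the change in $\mathcal E$ when $Z_e$ is added to its first argument and $\sigma_e^2$ to its second. For each $x$, the $D_e(x)$ are martingale differences. The elementary bounds
$$|\partial_z\mathcal E|\le\tfrac12e^{|z|}(z^2+v),\qquad|\partial_v\mathcal E|\le\tfrac12e^{|z|}(|z|+\sqrt v)$$
give, with $B_e=|Z_e|+\sigma_e$,
$$|D_e|\le\exp(|T_e|+|Z_e|)\,\Big(|T_e|+|Z_e|+\sqrt{\operatorname{var}T_e+\sigma_e^2}\Big)^2B_e .\tag{3.9}$$
The boxes of shape $j+e$ cut $R_j$ into at least $2^{r(e)-1}$ equal pieces. On these pieces $Z_e$ uses distinct, independent coefficients. We treat depths up to $r_0=10p\log_2L$ and depths above $r_0$ separately.

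*Step 3: small depths.* Put
$$\mathcal N_e=\Big(\sum_{\bar j=k}\operatorname{av}_jB_e^3\Big)^{1/3}.$$
On (3.8) the exponential in (3.9) is at most $C2^{3\beta r(e)}$. The bracket is at most the sum of the $B_{e'}$ over $e'$ up to and including $e$. By Minkowski's inequality, depths up to $r_0$ contribute to $\Xi$ at most
$$C\Big(\sum_{r(e)\le r_0}2^{3\beta r(e)}\mathcal N_e\Big)^3.\tag{3.10}$$

There are $O(L^{p-1})$ shapes with $\bar j=k$, so $E\mathcal N_e\le C\sigma_eL^{(p-1)/3}$. For fixed $e$, different $j$ use different coefficients. Thus $\mathcal N_e$ is a Lipschitz function of independent standard normal variables, with constant $C\sigma_e2^{-r(e)/3}$. By Gaussian concentration, outside a further event of probability $C2^{-(2p+8)L}$,
$$\mathcal N_e\le C\sigma_e\big(L^{(p-1)/3}+2^{-r(e)/3}L^{1/2}\big)\quad\text{for all }e.$$
Use the first bound in (3.7), together with $3+p/2\le2p$ and $2^{2\beta pr_0}=L^{1/10}$. The sum in (3.10) is then at most
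$$Cm^{-1/2}\big(L^{(p-1)/3+1/10}+L^{1/2}\big)\le C(L^{p-1}/m)^{1/2}.$$

*Step 4: large depths.* Fix $j$ and $e$ with $r=r(e)>r_0$. Condition on the preceding shapes, and suppose that $T_e$ satisfies (3.8) on $R_j$. Then $\operatorname{av}_j(H_{R_j}fD_e)$ is an average of at least $2^{r-1}$ independent centred variables, one for each piece.

Since $L\sigma_e^2\le C$, (3.9) bounds the conditional $\|\cdot\|_L$ norm of each by $C2^{3\beta r}(Lv_r)^{3/2}$. By the Marcinkiewicz–Zygmund inequality, the norm of their average is at most
$$C\sqrt{L2^{-r}}\;2^{3\beta r}(Lv_r)^{3/2}\le CL^22^{-r/4}m^{-3/2}\le CL^{2-5p/2}m^{-3/2}.$$
There are $O(L^{2p-1})$ pairs $(j,e)$, and $2p+1-5p/2\le0$. By Markov's inequality, on (3.8) and outside another event of probability $2^{-(2p+8)L}$, the large depths contribute at most $Cm^{-3/2}$.

*Step 5: the exceptional event.* We have shown that $\Xi\le C(L^{p-1}/m)^{3/2}$ except with probability $C2^{-(2p+8)L}$. The Hermite expansion gives
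$$E\,\mathcal E(bZ,b^2v)^2\le v_L^3e^{v_L}.$$
With (3.7) and $v_L\le L$, this yields $\|\Xi\|_2\le C2^Lm^{-3/2}$. Now (3.6) follows from (3.1). ∎

The quadratic term has to be integrated over time before its norm is taken.

**Lemma 3.5 :** *We have*
$$\Big\|\int_0^nU_t[Z^2-v](s,y)\,dt\Big\|_*\le CL^{1+p/2}\le CL^p .$$

*Proof :* The variable is a centred Gaussian quadratic form. Its operator $A$ is a signed integral of the rank one operators $J\otimes J$, where $J=J_{t,\lambda,x}$. The standard moment bound for such forms shows that its $\|\cdot\|_L$ norm is at most
$$C\big(\sqrt{L\operatorname{tr}A^2}+L\|A\|_{\rm op}\big).\tag{3.11}$$
For $\alpha=(j,\nu)$ with $\nu=0,1,\dots$, define the positive operator
$$A_\alpha=\int_{2^\nu}^{2^{\nu+1}}\!\!\int_0^n\!\int_{R_j}|\partial_\lambda\phi_j|\;J\otimes J\,dx\,dt\,d\lambda .$$
Then
$$\|A\|_{\rm op}\le C\Big\|\sum_\alpha A_\alpha\Big\|_{\rm op},\qquad\operatorname{tr}A^2\le C\sum_{\alpha,\alpha'}\operatorname{tr}(A_\alpha A_{\alpha'}).$$

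By (3.4) and $\tau_{R_j}\ge2^{-p}\lambda$, the total weight in $A_\alpha$ is at most $C\pi_\nu m_02^{\nu-\beta\bar j}$, where $\pi_\nu=\min(1,n^24^{-\nu})$. Under this weight, $x$ is uniform on $R_j$. Orthogonality of the Haar functions gives, with $u=u(x,x')$,
$$|\langle J_{t,\lambda,x},J_{t',\lambda',x'}\rangle|\le\sum_{i\le u}\frac{2^{\beta\bar i}}{m_0\max(\lambda,\lambda')}\le\frac{C2^{\beta\bar u}}{m_0\max(\lambda,\lambda')}.$$
Let $x$ and $x'$ be independent and uniform on $R_j$ and $R_{j'}$. Then $P(u_l\ge\min(j_l,j'_l)+r)\le2^{1-r}$, independently in each coordinate. Consequently
$$\operatorname{tr}(A_\alpha A_{\alpha'})\le C\pi_\nu\pi_{\nu'}\,2^{-|\nu-\nu'|}\prod_l2^{-\beta|j_l-j_l'|}.$$

Summation gives $\operatorname{tr}A^2\le CL^{p+1}$. Schur's test for the block matrix $(A_\alpha^{1/2}A_{\alpha'}^{1/2})$ gives
$$\Big\|\sum_\alpha A_\alpha\Big\|_{\rm op}\le\sup_\alpha\sum_{\alpha'}\big(\operatorname{tr}A_\alpha A_{\alpha'}\big)^{1/2}\le C.$$
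Insert these bounds in (3.11) and use (3.1). ∎

*Proof of Theorem* 3.1 *:* Consider three noises on $[0,n]\times[0,1]^p$:

(i) $\xi^0$, compensated Poisson noise of intensity $f$;

(ii) $\xi^1$, twice a compensated Poisson noise of intensity $f/8$, plus an independent Gaussian noise of intensity $f/2$;

(iii) $\xi^2$, Gaussian noise of intensity $f$.

The first two have the same cumulants up to order three. Let $W'$ be an independent standard white noise on the same set. For any noise $\xi$, define a vector in $R^{\mathcal G}$ by
$$Y[\xi](s,y)=\xi\big(1_{[0,s]\times[0,y)}-q_{s,y}\big)+\sqrt2\,a\,W'(q_{s,y}).$$
A unit mass of $\xi$ at $(t,x)$ adds $\Gamma_1(t,x)$ to this vector. By Lemma 3.3, for $i=0,2$,
$$\big\|Y[\xi^i](s,y)-\xi^i([0,s]\times[0,y))\big\|_*\le CL^p.\tag{3.12}$$

Suppose that on $[0,t_1]$ the noise $\xi$ has an independent Gaussian summand of intensity at least $f/2$. Since $f/2\ge2a^2$, it then has an independent summand $\sqrt2\,aW''$, with $W''$ standard. On $[0,t_1]$ put $V=(W''+W')/\sqrt2$, which is independent of $W''-W'$. Extend $V$ independently to negative times. Then $Y=Y[\xi]$ has the form
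$$Y(s,y)=aV\big([0,s\wedge t_1]\times[0,y)\big)+Y'(s,y),$$
with $Y'$ independent of $V$ on $(-\infty,t_1]$.

For $t\le t_1$, the function $J_{t,\lambda,x}$ vanishes after time $t_1$. Shifting $V$ by $bJ_{t,\lambda,x}/a$ therefore shifts $Y$ by $b\Gamma_\lambda(t,x)$. For $\Phi\in C_c^\infty$, the Cameron–Martin formula gives
$$E\nabla\Phi(Y+b\Gamma_\lambda)=E\big[\nabla\Phi(Y)\,e^{bZ-b^2v/2}\big].$$
Integrating along the path $\lambda\mapsto\Gamma_\lambda$, which ends at zero, we obtain
$$E\big[\Phi(Y+b\Gamma_1)-\Phi(Y)-b\langle\nabla\Phi(Y),\Gamma_1\rangle\big]=-b\int_1^\infty E\big[\langle\nabla\Phi(Y),\partial_\lambda\Gamma_\lambda\rangle(e^{bZ-b^2v/2}-1)\big]d\lambda .$$
Comparison of the coefficients of $b^2$ gives
$$\tfrac12E\nabla^2\Phi(Y)(\Gamma_1,\Gamma_1)=-\int_1^\infty E\big[\langle\nabla\Phi(Y),\partial_\lambda\Gamma_\lambda\rangle Z\big]d\lambda .$$

Let $\mathcal A_t^i$ be the Lévy generator contributed to $Y[\xi^i]$ by time $t$. Integrating the last two identities against $f(x)\,dx$ yields
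$$E\mathcal A_t^i\Phi(Y)=E\langle\nabla\Phi(Y),U_t[\Lambda^i]\rangle,\tag{3.13}$$
where
$$\begin{aligned}\Lambda^0&=Z+\tfrac12(Z^2-v)+\mathcal E(Z,v),\\ \Lambda^1&=Z+\tfrac12(Z^2-v)+\tfrac14\mathcal E(2Z,4v),\\ \Lambda^2&=Z.\end{aligned}$$
For fixed $n$, the vectors $U_t[\Lambda^i]$ have bounded second moments, by (3.4).

We apply Lemma 3.2 twice. In both applications the laws are infinitely divisible. Their derivatives in $\theta$ follow from the Lévy–Khintchine formula and Fourier inversion.

First, for $0\le\theta\le n$, let $\xi$ equal $\xi^1$ up to time $\theta$ and an independent $\xi^0$ afterwards. Then
$$\frac d{d\theta}E\Phi(Y)=E(\mathcal A^1_\theta-\mathcal A^0_\theta)\Phi(Y).$$
By (3.13) with $t=t_1=\theta$, the velocity is $U_\theta[\Lambda^1-\Lambda^0]$. The linear and quadratic terms cancel. Lemmas 3.2 and 3.4 couple $Y[\xi^0]$ and $Y[\xi^1]$ so that each coordinate of the difference has $\|\cdot\|_*\le CL^p$.

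Second, for $0\le\theta\le1$, give the jumps in (ii) intensity $(1-\theta)f/8$ and the Gaussian part intensity $(1+\theta)f/2$. Now (3.13) holds with $t_1=n$, and the same $V$ serves for all $t$. The velocity is $\int_0^nU_t[\Lambda^2-\Lambda^1]\,dt$. Lemmas 3.2, 3.4 and 3.5 couple $Y[\xi^1]$ and $Y[\xi^2]$ with the same bound.

Glue these couplings to those in (3.12). Since $|\mathcal G|\le2^{(p+1)L+1}$, (3.2) gives the assertion on $\mathcal G$.

Finally, every set $[0,t]\times[0,x]$ differs from a grid set by a subset of $p+1$ slabs, each of intensity at most $M$. With high probability, all these slabs contain $O(L)$ points, and $W$ oscillates by $O(\sqrt L)$ on every grid cell. This completes the proof. ∎

## 4. Samples of fixed size

A random change of time separates the Poisson sample from an ordinary one. It can be removed by a dyadic construction.

**Lemma 4.1 :** *Let $0=t_0\le\dots\le t_n$ be fixed numbers such that*
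$$|t_l-t_k-(l-k)|\le C\big(\sqrt{(l-k)L}+L\big),\qquad k\le l.\tag{4.1}$$
*Two Kiefer processes $K^0$ and $K$ can be coupled so that, with high probability,*
$$\max_{k\le n}\sup_x|K^0(t_k,x)-K(k,x)|\le CL^2.$$

*Proof :* Extend $(t_k)$ by unit steps up to $k=2^L$. Generate $K^0(t_{2^L},\cdot)$ and $K(2^L,\cdot)$ as multiples of one $F$-bridge. The multipliers differ by $O(\sqrt L)$.

Now bisect dyadic blocks $[k,l]$ as long as $l-k$ exceeds a sufficiently large multiple of $L$. Let $i$ be the midpoint and put $\rho=(t_i-t_k)/(t_l-t_k)$. Using the same new independent bridge $B$ in both lines, and suppressing $x$, set
$$K^0(t_i)=(1-\rho)K^0(t_k)+\rho K^0(t_l)+\sqrt{\rho(1-\rho)(t_l-t_k)}\,B,$$
$$K(i)=\tfrac12K(k)+\tfrac12K(l)+\tfrac12\sqrt{l-k}\,B.$$
Both processes have the correct law.

By (4.1), $|\rho-\frac12|\le C\sqrt{L/(l-k)}$, and the two coefficients of $B$ differ by $O(\sqrt L)$. So the error at $i$ is the mean of the errors at $k$ and $l$, plus two terms. Each term is $O(\sqrt L)$ times an $F$-bridge.

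With high probability, all these $O(n)$ bridges have supremum $O(\sqrt L)$. Each of the at most $L$ generations then adds $O(L)$ to the error. The final blocks have length $O(L)$ on both time scales, and both processes oscillate by $O(L)$ on them with high probability. ∎

If $(t_k)$ is random and independent of $K^0$, we apply the lemma conditionally, taking $K=K^0$ when (4.1) fails. The resulting $K$ is a Kiefer process independent of $(t_k)$.

*Proof of Theorem* 2.1 *:* Apply Theorem 3.1 on $[0,2n]$, and continue the processes independently afterwards. Let $X_1,X_2,\dots$ be the spatial positions of the Poisson points in order of arrival. With $\mathbf 1=(1,\dots,1)$, put
$$N(t)=\Pi(t,\mathbf1),\qquad\eta(t)=W(t,\mathbf1),\qquad K^0(t,x)=W(t,x)-F(x)\eta(t).$$
Then $K^0$ is a Kiefer process independent of the Brownian motion $\eta$. With high probability, uniformly for $t\le2n$ and in $x$,
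$$S(N(t),x)=K^0(t,x)+O(L^p),\qquad N(t)=t+\eta(t)+O(L^p).$$

Let $t_k$ be the first time at which $t+\eta(t)=k$. These times are independent of $K^0$. Their increments are independent and identically distributed, with mean $1$ and a finite exponential moment. By Bernstein's inequality, (4.1) and $t_n\le2n$ hold with high probability.

Now $N(t_k)=k+O(L^p)$, and the increments of $S$ in $k$ are bounded by $1$. Hence $S(k,x)=K^0(t_k,x)+O(L^p)$. Lemma 4.1 gives the first assertion, since $p\ge2$.

For the second assertion, concatenate independent couplings on blocks of lengths $n_r=2^{2^r}$. The failure probabilities are summable. If $n$ lies in block $r$, then $n\ge n_{r-1}$, and so $\sum_{r'\le r}(\log n_{r'})^p\le C(\log n)^p$. ∎

*Proof of the upper bound in Theorem* 2.3 *:* Take $p=d-1$ and $F$ uniform. Let $N(u)$ count the observations whose first coordinate is at most $u$. List the remaining coordinates in increasing order of the first. They form a sample from $F$ independent of $N$, and
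$$\sqrt n\,\alpha_n(u,x)=S(N(u),x)+F(x)(N(u)-nu).$$

Couple $S$ with a Kiefer process $K^0$ by Theorem 2.1. Independently, use Theorem 3 of Komlós, Major and Tusnády (1975). It provides a standard Brownian bridge $\eta$ such that $\sup_u|N(u)-nu-\sqrt n\,\eta(u)|\le CL$ with high probability.

The times $t_k=N(k/n)$ satisfy (4.1) with high probability. Lemma 4.1 gives a Kiefer process $K$ independent of $(N,\eta)$. Comparing covariances shows that
$$B(u,x)=n^{-1/2}K(nu,x)+F(x)\eta(u)$$
is a $G$-bridge. With high probability, $\sqrt n\,|\alpha_n-B|\le CL^p$ at all points with $u=k/n$, and both $\sqrt n\,\alpha_n$ and $\sqrt n\,B$ oscillate by $O(L)$ between these values of $u$. ∎

## 5. Lower bounds

The following estimate is due to Wengiel (2026, Corollary 1.4). We include a short proof to keep the paper self-contained, and claim no priority for it.

**Lemma 5.1 :** *For the standard Brownian sheet $\mathcal W$ on $[0,1]^{p+1}$ and small $\epsilon>0$,*
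$$P(\|\mathcal W\|_\infty\le\epsilon)\le\exp\{-c\,\epsilon^{-2}\log^{2p+1}(1/\epsilon)\}.$$

*Proof :* For an interval $I$ of the base $8$ filtration, let $\psi_I$ take the values $+1,-1,-1,+1,-1,+1,+1,-1$ on its eight children, and vanish elsewhere. It is orthogonal to polynomials of degree at most two. Its primitive $\Psi_I$ is therefore supported in $I$, orthogonal to linear functions, and linear on each child.

It follows that the $\psi_I$ are mutually orthogonal, and so are the $\Psi_I$. The same holds for their tensor products $\psi_R$ and $\Psi_R$. In particular, the fields
$$A_I(x)=|I|^{-1}\int\psi_I(t)\mathcal W(t,x)\,dt$$
are independent. Each is a constant times $|I|^{1/2}$ times a $p$-parameter sheet.

Fix a large integer $k$. Put $P_I=0$ when $|I|=8^{-k}$. For longer intervals put
$$P_I=\max(A_I+P_I^+,\,-A_I+P_I^-),$$
where $P_I^\pm$ is the mean of $P$ over the children on which $\psi_I=\pm1$. By induction, $P_I(x)$ plus the mean of $\mathcal W(\cdot,x)$ on $I$ is at most $\sup_t\mathcal W(t,x)$. Writing each maximum as a mean plus an absolute value, we get
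$$2\|\mathcal W\|_\infty\ge\int P_{[0,1)}\,dx=\sum_{|I|>8^{-k}}\Theta_I,\qquad\Theta_I=|I|\int\big|A_I+\tfrac12(P_I^+-P_I^-)\big|\,dx .$$

Put $\eta=8^{-2k}$. For given $I$, consider the $D\asymp k^{p-1}|I|/\eta$ boxes $R$ with $|R|=\eta/|I|$. The vector $z(x)=(\Psi_R(x)/\|\Psi_R\|_2)_R$ has orthonormal coordinates and satisfies $|z(x)|^2\le CD$. Hence $\int|z|\ge c\sqrt D$. Expanding the sheet along the $\psi_R$, we can write
$$A_I(x)=c|I|^{1/2}|R|\,\langle\zeta,z(x)\rangle+A_I'(x),$$
where $\zeta$ is standard normal in $R^D$ and independent of $A_I'$.

Order the intervals by increasing length, and condition on $A'_I$ and the preceding fields. This fixes $P_I^\pm$. As a function of $\zeta$, the variable $\Theta_I$ then has mean at least $c|I|\eta^{1/2}k^{(p-1)/2}$ and squared Lipschitz constant at most $C|I|\eta^2$. Apply Gaussian concentration successively. Since $\sum_I|I|=k$, for $\theta>0$ we get
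$$E\exp\Big(-\theta\sum_I\Theta_I\Big)\le\exp\big(-c\theta\eta^{1/2}k^{(p+1)/2}+C\theta^2\eta^2k\big).$$
Optimizing in $\theta$ gives
$$P\big(\|\mathcal W\|_\infty\le c\eta^{1/2}k^{(p+1)/2}\big)\le\exp(-ck^p/\eta).$$
Choose the largest $k$ for which the threshold on the left is at least $\epsilon$. ∎

*Proof of Theorem* 2.2 *:* Put $Q=[0,n^{-\kappa}]^p$ and $N=n|Q|=n^{1-\kappa p}$. If a function $\varphi$ on the cube is supported in $Q$, then $|Q|\le1/2$ gives
$$\operatorname{var}\varphi(X_1)\ge\frac1M\min_z\int(\varphi-z)^2\ge\frac1{2M}\int\varphi^2.$$
Rescale $[0,n]\times Q$ to the unit cube. The covariance of $K$ then dominates that of $(N/2M)^{1/2}\mathcal W$.

By the inequality of Anderson (1955), neither a shift nor an independent summand increases the probability that a centred Gaussian vector lies in a symmetric convex set. Since $\log N\asymp L$, Lemma 5.1 gives, for any fixed function $g$, any fixed $\epsilon>0$ and large $n$,
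$$P\Big(\sup_{[0,n]\times Q}|K-g|\le2\epsilon L^p\Big)\le\exp(-c\epsilon^{-2}NL),\tag{5.1}$$
with $c$ independent of $\epsilon$.

With high probability the following three statements hold:

(i) at most $2MN$ of the observations lie in $Q$;

(ii) no coordinate slab of the mesh $n^{-2}$ contains more than four observations;

(iii) $K$ oscillates by $O(\sqrt L)$ on each unit time interval in $[0,n]$.

Record the indices of the observations in $Q$, and their positions rounded to the mesh. Under (i) and (ii), this places $S(\lfloor t\rfloor,x)$ within $4p$ of a member of a fixed family of at most $e^{CNL}$ functions on $[0,n]\times Q$.

If the coupling error on $Q$ is at most $\epsilon L^p$, then by (iii) $K$ lies within $2\epsilon L^p$ of a member of this family. By (5.1), that has probability at most $e^{-NL}$ when $\epsilon$ is small enough. The almost sure assertion follows from the Borel–Cantelli lemma. ∎

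*Proof of the lower bound in Theorem* 2.3 *:* On $[0,1/2]^d$, the same variance inequality shows that the covariance of $\sqrt n\,B$ dominates that of a Brownian sheet of intensity $n/2$. Thus (5.1) holds for $\sqrt n\,B$ on this set, with $N=n$ and $p=d-1$. After rounding, $\sqrt n\,\alpha_n$ is with high probability within $4d$ of one of $e^{CnL}$ fixed functions. The union bound applies as before. ∎

*Remark :* Consider Prakasa Rao's weights $w_i=h_i^p$, with decreasing $h_i$ and $\delta_i=h_i^{-p}\delta(\cdot/h_i)$ for a smooth compactly supported kernel $\delta$. Differentiation in $\log h$ gives $\Omega_n=O(1+\log(h_1/h_n))$. For $h_n$ a negative power of $n$, Theorem 2.4 then gives
$$\|f_n-Ef_n-g_n\|_\infty=O\big(\gamma_n^{-1}(\log n)^{p+1}\big)\quad\text{a.s.}$$
We do not claim that this is optimal for smooth kernels. The next example shows that Theorem 2.4 cannot be improved in general.

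*Example :* Take $w_i=1$ and the rectangular delta-sequence
$$\delta_i=h_i^{-p}\chi_{[0,h_i)^p},\qquad h_i=2^{-\lfloor\vartheta\log_2i\rfloor},\qquad0<\vartheta<1/p.$$
Then $\|\mu_i\|=(2/h_i)^p$ and $\Omega_n=O(h_n^{-p})$. By Theorem 2.4,
$$\max_{k\le n}\sup_xk\,|f_k(x)-Ef_k(x)-g_k(x)|=O\big(h_n^{-p}(\log n)^p\big)\quad\text{a.s.}$$

For the converse, note that $h_i$ has a constant value $h\asymp h_n$ on a run of at least $n/5$ indices in $[n/2,n]$. On this run, for $x\in[0,h/2]^p$, the increments of $k(f_k-Ef_k-g_k)$ are exactly $h^{-p}$ times those of $S-K$. Apply Theorem 2.2 to the run, with $\vartheta<\kappa<1/p$. Under every coupling, almost surely for all large $n$, the left side of the last display is at least $ch_n^{-p}(\log n)^p$.

## REFERENCES

AMBROSIO, L., GIGLI, N. and SAVARÉ, G. (2008): *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, Basel.

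ANDERSON, T. W. (1955): The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, **6**, 170-176.

BECK, J. (1985): Lower bounds on the approximation of the multivariate empirical process. *Z. Wahrsch. Verw. Gebiete*, **70**, 289-306.

BONIS, T. (2020): Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probab. Theory Related Fields*, **178**, 827-860.

CASTELLE, N. (2009): Improvement of two Hungarian bivariate theorems. arXiv:0906.3952.

CASTELLE, N. and LAURENT-BONVALOT, F. (1998): Strong approximations of bivariate uniform empirical processes. *Ann. Inst. H. Poincaré Probab. Statist.*, **34**, 425-480.

CATTANEO, M. D., MASINI, R. P. and UNDERWOOD, W. G. (2026): Higher-order Yurinskii coupling. arXiv:2611.41795.

CATTANEO, M. D. and YU, R. (2024): Strong approximations for empirical processes indexed by Lipschitz functions. arXiv:2406.04191.

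DEDECKER, J., MERLEVÈDE, F. and RIO, E. (2014): Strong approximation of the empirical distribution function for absolutely regular sequences in $R^d$. *Electron. J. Probab.*, **19**, no. 9, 1-56.

KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1975): An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete*, **32**, 111-131.

MASSART, P. (1989): Strong approximation for multivariate empirical and related processes, via KMT constructions. *Ann. Probab.*, **17**, 266-291.

NIKOLOV, A. (2017): Tighter bounds for the discrepancy of boxes and polytopes. *Mathematika*, **63**, 1091-1113.

OTTO, F. and VILLANI, C. (2000): Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, **173**, 361-400.

PRAKASA RAO, B. L. S. (1979): Sequential nonparametric estimation of density via delta-sequences. *Sankhyā*, Ser. A, **41**, 82-94.

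RIO, E. (1994): Local invariance principles and their application to density estimation. *Probab. Theory Related Fields*, **98**, 21-45.

TALAGRAND, M. (1994): The small ball problem for the Brownian sheet. *Ann. Probab.*, **22**, 1331-1354.

TUSNÁDY, G. (1977): A remark on the approximation of the sample DF in the multidimensional case. *Period. Math. Hungar.*, **8**, 53-55.

WENGIEL, N. (2026): Resolving Tusnády's problem. arXiv:2611.06998.

YAMATO, H. (1972): Sequential estimation of a continuous probability density function and mode. *Bull. Math. Statist.*, **14**.

ZHAI, A. (2018): A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields*, **170**, 821-845.

ZHILOVA, M. (2020): Nonclassical Berry–Esseen inequalities and accuracy of the bootstrap. *Ann. Statist.*, **48**, 1922-1939.
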